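\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\simc}{s_N^{imc}}
\newcommand{\cpw}{\mathrm{cpw}}

\begin{document}

\title{Minimal Connected Node Search: A Subexponential Algorithm and a Tight Conditional Bound on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of searchers must clear a graph of an invisible evader who occupies its nodes, using an \emph{internal, monotone, connected} (IMC) search. Kehagias, Hollinger and Gelastopoulos proved that sampling spanning trees finds such a search with the fewest searchers, with a probability that tends to one at an unspecified rate. We study how much time is really needed. Let $N$ be the number of nodes and $k$ the number of searchers.

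First, using a recent ordering theorem of Tan, we find a minimal IMC node search of any connected graph \emph{deterministically, in time $2^{o(N)}$ and polynomial space}.

Second, time $2^{O(k^2)}N^{O(1)}$ suffices by a theorem of Kant\'e, Paul and Thilikos. We prove that \emph{the exponent $k^2$ is optimal} under the Primal Pathwidth ETH, a hypothesis implied by $\mathrm{FPT}\ne\mathrm{W}[1]$. This holds even on induced subgraphs of the square grid, and even if any constant number of surplus searchers is tolerated. Both results also apply to connected pathwidth.
\end{abstract}

\section{Introduction}

Suppose that robots must find a fast, invisible evader in a building. They enter through one door, keep the searched area connected, and never let the evader return to it. We want to use as few robots as possible. Two questions arise about the cost of planning such a search.

\begin{enumerate}
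\item The building is an arbitrary graph with $N$ rooms. Must the planner spend time exponential in $N$?
\item The building is a floor plan drawn on a square grid, and $k$ robots suffice. How must the planning time grow with $k$?
\end{enumerate}

Kehagias, Hollinger and Gelastopoulos \cite{KHG} call this problem \emph{IMC node search}. Their algorithm GSST repeatedly draws a random spanning tree and clears the graph along it. Their completeness theorem \cite[Section 5.3]{KHG} says that, for two variants of GSST, $M$ iterations produce a minimal search with probability at least $1-\alpha^M$. The number $\alpha<1$ depends on the graph and is not estimated. It can be as large as $1-2^{-\Omega(N)}$ (Remark \ref{comb}).

Let us review the related literature. Connected search was introduced by Barri\`ere et al.\ \cite{BFFS}, who solved it on trees. Later work mostly concerns \emph{connected pathwidth}, which differs from the IMC node search number by at most one. Dereniowski, Osula and Rz\k{a}\.zewski \cite{DOR} computed it in time $f(k)N^{O(k^2)}$. They asked whether the time $2^NN^{O(1)}$ of dynamic programming over subsets can be improved. Kant\'e, Paul and Thilikos \cite{KPT} obtained time $2^{O(k^2)}N$, using the typical sequences of Bodlaender and Kloks \cite{BK}. After the refutation of the Exponential Time Hypothesis (ETH) was announced in 2026, Tan \cite{Tan} computed ordinary pathwidth in time $2^{o(N)}$. Lampis and Vasilakis \cite{LV} proposed the \emph{Primal Pathwidth ETH} (pw-ETH) as a surviving basis for lower bounds.

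This paper answers both questions. Theorem \ref{upper} replaces the probabilistic guarantee of \cite{KHG} by a deterministic one: a minimal search is found in polynomial space and time $2^{N/(\log N)^{1/2-o(1)}}$. The same holds for connected pathwidth, which answers the question of \cite{DOR}. The speed-up comes from Tan's general ordering theorem, which we use as a black box. Our part is to express connectedness and sliding within its restrictions, even on dense graphs.

Most of the paper is devoted to Theorem \ref{lower}. Under pw-ETH, no algorithm solves the problem in time $2^{o(k^2)}N^{O(1)}$, even on induced subgraphs of the square grid and with constant additive error. Thus planarity and bounded degree do not reduce the exponent of \cite{KPT}. The \emph{main idea} is that a constant number of searchers can remember $b$ bits by resting at one of $2^b$ places. Moving these bits takes $O(b)$ searchers, but only one group moves at a time. So $O(b)$ searchers can maintain $b^2$ bits of memory.

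Section \ref{prelim} fixes notation and translates searches into node orderings. Section \ref{general} gives the algorithm, Section \ref{grids} gives the lower bound, and Section \ref{concl} lists open problems.

\section{Preliminaries}\label{prelim}

\subsection{Basic concepts and notation}

A searched graph $\G=(V,E)$ is simple and connected and has $N\ge2$ nodes. A \emph{grid graph} is a finite connected induced subgraph of the infinite square grid; it may have holes.

We use the node game of \cite{KHG}. Initially all nodes are \emph{dirty}. A move places one searcher on a node or slides one searcher along an edge. Searchers are never removed, which makes the search \emph{internal}. An occupied node becomes \emph{clear}. It becomes dirty again if a path without searchers joins it to a dirty node. The search is \emph{monotone} if this never happens, and \emph{connected} if the clear nodes always induce a connected graph. The least number of searchers in an IMC search that clears $\G$ is $\simc(\G)$, and a search attaining it is \emph{minimal}. A search is \emph{rooted} if all searchers are placed on the same node.

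The \emph{frontier} $F(S)$ of $S\subseteq V$ is the set of nodes of $S$ with a neighbor outside $S$. For an ordering $v_1,\dots,v_N$ of $V$, put $S_i=\{v_1,\dots,v_i\}$. The ordering is \emph{connected} if every node except $v_1$ has an earlier neighbor. Its \emph{width} and \emph{cost} are, respectively,
\[
\max_i|F(S_i)|\qquad\text{and}\qquad\max_i|F(S_i)\cup\{v_i\}|.
\]
The connected pathwidth $\cpw(\G)$ is the least width of a connected ordering. This agrees with the definition by path decompositions in \cite{DOR,KPT}. In one direction use the bags $F(S_{i-1})\cup\{v_i\}$. In the other, list the nodes by their first bag, breaking ties so that prefixes stay connected.

\subsection{Node search and connected pathwidth}

The next two lemmas are connected versions of standard arguments; compare \cite{KP} and \cite[Section 5.3]{KHG}.

\begin{lemma}\label{cost}
The number $\simc(\G)$ is the least cost of a connected ordering. An ordering of cost $k$ yields, in polynomial time, a rooted IMC search with $k$ searchers. In particular $\cpw(\G)\le\simc(\G)\le\cpw(\G)+1$.
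\end{lemma}

\begin{proof}
An IMC search clears the nodes in a connected order. Just after $v_i$ is cleared, all of $F(S_i)\cup\{v_i\}$ is occupied.

Conversely, take a connected ordering of cost $k$ and place $k$ searchers on $v_1$. Suppose $S_{i-1}$ is clear and its frontier is occupied. If some $u\in F(S_{i-1})$ is not in $F(S_i)$, then $v_i$ is its only dirty neighbor, and we slide a searcher from $u$ to $v_i$. Otherwise $F(S_{i-1})=F(S_i)\setminus\{v_i\}$ has at most $k-1$ nodes, and a spare searcher walks through $S_{i-1}$ to $v_i$. In both cases $F(S_i)$ ends up occupied and nothing is recontaminated.
\end{proof}

\begin{lemma}\label{subdiv}
If $\G'$ is a subdivision of $\G$, then $\cpw(\G)\le\cpw(\G')\le\cpw(\G)+2$. If every edge is subdivided exactly once, then $\cpw(\G')=\simc(\G)$.
\end{lemma}

\begin{proof}
Extend a connected ordering of $\G$ as follows. To add $v_i$, choose an earlier neighbor $u$, outside $F(S_i)$ if possible. List the subdivided edge from $u$ to $v_i$. Then list, one after another, the subdivided edges from $v_i$ to its other earlier neighbors. The frontier stays within $F(S_{i-1})$, $v_i$ and one further node, so $\cpw(\G')\le\cpw(\G)+2$.

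For single subdivisions, let $Y=F(S_{i-1})\setminus\{u\}$ if $u\notin F(S_i)$. Otherwise let $Y=F(S_{i-1})=F(S_i)\setminus\{v_i\}$. The frontier stays within $Y$ and one further node, and $|Y|$ is less than the cost. Hence $\cpw(\G')\le\simc(\G)$.

Conversely, a connected ordering of $\G'$ restricts to a connected ordering of $\G$. Let $Q$ be a prefix with $Q\cap V=S_i$. Each $x\in F(S_i)$ has an edge $xy$ with $y\notin S_i$, and the subdivided edge contains a node of $F(Q)$. These nodes are distinct, so $\cpw(\G)\le\cpw(\G')$.

For single subdivisions and $i\ge2$, let $Q$ instead be the prefix just before $v_i$. The same argument applies to every $x\in F(S_i)\setminus\{v_i\}$, and a neighbor of $v_i$ in $Q$ is one more node of $F(Q)$. Hence $\simc(\G)\le\cpw(\G')$.
\end{proof}

Kant\'e, Paul and Thilikos \cite{KPT} find a connected path decomposition of width at most $k$, or report that none exists, in time $2^{O(k^2)}N$. Lemmas \ref{cost} and \ref{subdiv} therefore give the following.

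\begin{corollary}\label{fpt}
A minimal IMC node search can be found in time $2^{O(k^2)}N^{O(1)}$, where $k=\simc(\G)$.
\end{corollary}

\section{Search on General Graphs}\label{general}

\subsection{Motivation}

\begin{remark}\label{comb}
The complete variant GSST-R of \cite{KHG} draws each clearing move uniformly from the tree edges leaving the clear set. Apply it to a path with a leaf attached to every node, a graph that two searchers can clear. While the frontier has at most two nodes, there are at most six candidate edges. So on entering a new path node, GSST-R next advances twice more along the path with probability at least $1/36$, which creates three frontier nodes. It must avoid this on $\Omega(N)$ disjoint triples of nodes. One iteration therefore succeeds with probability $2^{-\Omega(N)}$.
\end{remark}

Instead of guessing a spanning tree, we will guess a short list of possible parents for every node. The choice of parents and of the clearing order is then left to the following theorem.

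In Tan's problem, $n$ elements must be assigned bijectively to the positions of a given word of length $n$. Each element \emph{receives} the letter at its position. A \emph{precedence constraint} requires one element to come before another. A \emph{local constraint} is a condition on the relative order and the letters of a constant number of elements.

\begin{theorem}[{Tan \cite[Theorem 2]{Tan}}]\label{tan}
Suppose the alphabet has size $(\log n)^{O(1)}$, and there are $n(\log n)^{O(1)}$ local constraints and at most $n^2$ precedence constraints. Then a feasible assignment can be found, or shown not to exist, deterministically in polynomial space and time $2^{O(n(\log\log n)^{3.45}/\sqrt{\log n})}$.
\end{theorem}

We have rounded up the exponent of $\log\log n$. Tan's proof uses the Boolean tensor contraction theorem from OpenAI's 2026 preprint refuting ETH.

\subsection{The algorithm}

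The condition ``$v$ has an earlier neighbor'' is a disjunction of up to $N-1$ comparisons, so it is of neither permitted kind. The next lemma shortens these disjunctions. Its use of an extreme heavy node is modeled on the reduction of precedence constraints in \cite[Section 3.2]{Tan}, which Tan credits to Tandon.

\begin{lemma}\label{lists}
Let $d=\lceil\log_2N\rceil^2$. In polynomial space and time $2^{O(N/\log N)}$ one can enumerate systems of lists $(P(v))_{v\in V}$ with the following properties. Each $P(v)$ consists of at most $d^2$ neighbors of $v$. For every ordering of $V$, there is a system in which each $P(v)$ contains the earliest neighbor of $v$.
\end{lemma}

\begin{proof}
Start with $U=V$. Call a node \emph{heavy} if it has more than $d$ neighbors in the current $U$, and \emph{light} otherwise. While heavy nodes exist, guess the earliest one, $y$. For every neighbor $v\in U$ of $y$, let $P(v)$ consist of $y$ and the light neighbors of $v$. Then delete all these $v$ from $U$. When no heavy node remains, give each $v\in U$ the list of all its neighbors.

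If the guesses are right, the earliest neighbor of $v$ is either light or equal to $y$, so it lies in $P(v)$.

Whatever the guesses, there are at most $N/d$ rounds. A light node stays light, and from then on it enters at most $d$ lists. Thus $\sum_v|P(v)|\le N(d+1)$, and at most $2N/d$ lists are longer than $d^2$. For each of these, guess the earliest neighbor and discard the rest. There are at most $N^{3N/d}=2^{O(N/\log N)}$ sequences of guesses, and we try them all.
\end{proof}

The algorithm runs through all $k\le N$, all roots $r\in V$, all systems from Lemma \ref{lists}, and all nondecreasing words $J$ of length $N-1$ over $\{1,\dots,d^2\}$. For each choice it applies Theorem \ref{tan} to the word
\begin{equation}\label{word}
(\mathsf{XY})^k\,(\mathsf{XZY})^{N-k}\,\mathsf Z^k\,J.
\end{equation}
The elements are $x_v,y_v,z_v$ for $v\in V$, and $w_v$ for $v\ne r$. The constraints are these.

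\begin{enumerate}
\item[\textbf{C1}] The elements $x_v,y_v,z_v$ receive $\mathsf X,\mathsf Y,\mathsf Z$, respectively, and appear in this order.
\item[\textbf{C2}] If $u$ and $v$ are adjacent, then $x_u$ precedes $z_v$.
\item[\textbf{C3}] The element $w_v$ receives a number at most $|P(v)|$. If it receives $j$ and $u$ is the $j$-th node of $P(v)$, then $x_u$ precedes $x_v$.
\end{enumerate}

For the least feasible $k$, the algorithm orders the nodes by the positions of the $x_v$ and applies Lemma \ref{cost}.

\subsection{Completeness}

\begin{theorem}\label{upper}
For every connected graph with $N$ nodes, a minimal IMC node search, which is also rooted, can be found deterministically in polynomial space and time
\[
2^{O\left(N(\log\log N)^{3.45}/\sqrt{\log N}\right)}=2^{o(N)}.
\]
The same holds for a connected path decomposition of minimum width.
\end{theorem}

\begin{proof}
Call the $N$ factors $\mathsf{XY}$ and $\mathsf{XZY}$ in (\ref{word}) \emph{blocks}. A feasible assignment gives a connected ordering, by C3. Put $I_i=S_i\setminus(F(S_i)\cup\{v_i\})$. Suppose $z_v$ lies in the first $i$ blocks. Then $y_v$, and hence $x_v$, lies in the first $i-1$ blocks. By C2 all neighbors of $v$ are in $S_i$. So $v\in I_i$. Therefore $|I_i|\ge i-k$ for all $i$, which says that the cost is at most $k$.

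Conversely, take a connected ordering of cost at most $k$. Let $r=v_1$ and take lists containing all earliest neighbors. Put $x_{v_i}$ and $y_{v_i}$ in block $i$. The sets $I_i$ increase with $i$ and $|I_i|\ge i-k$. Hence each block $i>k$ can receive $z_v$ for a new node $v\in I_i$. The remaining $z_v$ go into $\mathsf Z^k$. Give $w_v$ the index of the earliest neighbor of $v$; sorting these indices determines $J$. All constraints hold.

Each instance has $4N-1$ elements, $d^2+3$ letters, $O(Nd^2)$ local constraints and at most $N^2$ precedence constraints. There are at most $N^{d^2}$ words $J$, and so $2^{O(N/\log N)}$ instances. Theorem \ref{tan} gives the time bound.

For connected pathwidth, replace $\mathsf{XZY}$ by $\mathsf{XYZ}$ and use $I_i=S_i\setminus F(S_i)$.
\end{proof}

\section{Search on Grid Graphs}\label{grids}

We now show that Corollary \ref{fpt} is tight under pw-ETH. The \emph{primal graph} of a formula joins variables that share a clause. The hypothesis \cite[Definition 1]{LV} says that 3-SAT cannot be solved in time $2^{o(p)}|\varphi|^{O(1)}$, even when a path decomposition of width $p$ of the primal graph of $\varphi$ is given. As there, $o(x)$ means $x/\omega(x)$ with $\omega$ computable, nondecreasing and unbounded. Lampis and Vasilakis prove that pw-ETH is equivalent to $\mathrm{XNLP}\not\subseteq\mathrm{FPT}$ and follows from $\mathrm{FPT}\ne\mathrm W[1]$.

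We first show that grid graphs simulate a game on planar digraphs. We then encode a formula in this game.

\subsection{The threshold game}

Let $\D$ be a weakly connected digraph without loops; parallel arcs are allowed. It has a root $r$, and every arc $a$ has an integer \emph{threshold} $\theta(a)\in[0,\Theta]$. A \emph{play with slack $s$} clears all arcs, one at a time, under these rules.

\begin{enumerate}
\item[\textbf{T1}] A node is \emph{reached} if it is $r$ or the head of a cleared arc.
\item[\textbf{T2}] A reached node is \emph{busy} if it is incident with an uncleared arc. The \emph{load} is the number of busy nodes.
\item[\textbf{T3}] An arc $a$ may be cleared only when its tail is reached and the load is at most $\theta(a)+s$.
\end{enumerate}

Pieces that can be swept only while few searchers are occupied elsewhere are familiar from weighted searching \cite{Der}. Here they must also be passable in one direction only.

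\begin{lemma}\label{sim}
Let $\D$ be planar with all total degrees at most $4$, and let $r$ have degree $1$. Let $\gamma\ge3$ and $K=2\Theta+\gamma$. In time polynomial in $K$ and the size of $\D$, one can construct a grid graph $\G$ such that:
\begin{enumerate}
\item if $\D$ has a play with slack $s\ge0$, then $\cpw(\G)\le K+s+4$;
\item if $\cpw(\G)\le K+\gamma-3$, then $\D$ has a play with slack $\gamma-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each arc $a=uv$ by a \emph{corridor}: a rectangular grid with $W_a=K-\theta(a)$ rows and $4K+1$ columns. Join $u$ to the top node of the first column, and $v$ to the top node of the \emph{middle} column. Call the result $\G_0$, and let $\G_1$ consist of two copies of $\G_0$ sharing $r$.

The graph $\G_1$ is planar with maximum degree at most $4$. It therefore has a planar orthogonal grid drawing of polynomial area, computable in polynomial time \cite{TT}. Doubling all coordinates gives a grid graph $\G$ that is a subdivision of $\G_1$. By Lemma \ref{subdiv}, $\cpw(\G_1)\le\cpw(\G)\le\cpw(\G_1)+2$.

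\smallskip\noindent\textbf{I.} Given a play, start at $r$. For each arc $a=uv$ in turn, list its corridor column by column, from top to bottom, and then list $v$ if it is new. Meanwhile the frontier consists of at most $\theta(a)+s$ busy nodes, at most $W_a$ nodes of the sweep, and one further node, namely $v$ or its neighbor in the corridor. Treating the two copies in succession adds at most $r$. Thus $\cpw(\G_1)\le K+s+2$.

\smallskip\noindent\textbf{II.} Put $K'=K+\gamma-3$, so that $2W_a>K'$ and $K'+2<2K$. Take a connected ordering of $\G_1$ of width at most $K'$. On one of the copies it induces such an ordering of $\G_0$ that starts at $r$.

Call a column \emph{full}, \emph{empty} or \emph{mixed} according as all, none or only some of its nodes are listed. A mixed column meets the frontier, so at most $K'$ columns are mixed. An arc \emph{starts} when its corridor first has a full column. At that moment it still has an empty column. It \emph{finishes} when no column is empty. In between, each of its $W_a$ rows meets the frontier. These time intervals are therefore disjoint, and we order the arcs accordingly. We verify T3 for this order.

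We claim that the first column of $a=uv$ stays empty until $u$ is listed. Until then, the nonempty columns form an interval containing the middle column. If this interval grew to $K'+2$ columns, two of them would be full while both end columns were empty. Every row would contain two frontier nodes, contradicting $2W_a>K'$.

Hence a node $v\ne r$ of $\D$ is entered from the corridor of an arc pointing to $v$. Just before this, all columns of that corridor up to the middle one are nonempty, so the arc has started. The tail of any arc $a$ is listed before $a$ finishes. It is thus $r$ or the head of an arc earlier than $a$.

Finally, consider the moment when $a$ starts, and regard the earlier arcs as cleared. Let $x$ be a busy node that is not an end of $a$. Let $Z_x$ consist of $x$ and all columns attached to it. The sets $Z_x$ are connected, pairwise disjoint, and disjoint from the corridor of $a$. Each contains a listed node, since $x$ is $r$ or the head of a finished arc. Each contains an unlisted node, since some arc at $x$ has not started. So each meets the frontier, and the load is at most $K'-W_a+2=\theta(a)+\gamma-1$.
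\end{proof}

\subsection{Encoding a formula}

Fix an integer $\gamma\ge18$. Let $\varphi$ be a 3-CNF formula with a path decomposition of width $p\ge1$. Number its clauses $C_1,\dots,C_m$ so that bags $X_1,\dots,X_m$ containing them occur in this order, with repetitions allowed. Put $b=\lceil\sqrt{p+1}\,\rceil$. Greedily give each variable one of $b^2$ \emph{slots}, so that variables in a common bag get different slots. Divide the slots into $b$ \emph{registers} of $b$ slots each. As in the reductions of Lokshtanov, Marx and Saurabh \cite{LMS}, we use one row per register and one column per clause.

\paragraph{Modules and links.}
For $0\le j\le m+1$ and $1\le i\le b$, place a module, called a \emph{gate}, at the point $(j,i)$. Join $(j,i)$ to $(j+1,i)$ by a directed path with $2^b$ intermediate modules, called \emph{copiers}. The $2^b+1$ edges of this path are \emph{register links}. Label them with strings $\sigma\in\{0,1\}^b$ so that every string is used.

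Join all gates by one directed path of \emph{clause links}. It runs up the even columns and down the odd ones, and it changes column above row $b$ or below row $1$. Modules and links form a bipartite plane graph.

A link leads from its \emph{producer} to its \emph{consumer}. The \emph{main input} of a module is its incoming register link if there is one, and otherwise its incoming clause link. Only gate $(0,1)$ has no input.

A clause link carries one bit $h$. A register link carries bits $f,y_0,y_1,\dots,y_b$, of which $y_1,\dots,y_b$ represent the slots. Each module $L$ has a CNF formula $\Phi_L$ in the bits of its links.

\begin{enumerate}
\item[\textbf{F1}] For each register link at $L$, two clauses express $f=y_0$.
\item[\textbf{F2}] A copier requires its input and output to agree on $y_1,\dots,y_b$. A gate in column $j$, $2\le j\le m$, requires agreement on the slots of its register that belong to variables of $X_{j-1}\cap X_j$.
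\item[\textbf{F3}] A gate in column $j$, $1\le j\le m$, has the clause $\neg h_{\rm out}\vee h_{\rm in}\vee\lambda$. Here $\lambda$ consists of the literals of $C_j$ whose slots lie in this register, read from the output link. The first gate of the column omits $h_{\rm in}$. The last gate also has the unit clause $h_{\rm out}$.
\item[\textbf{F4}] A gate with an incoming bit $h_{\rm in}$ not used in F3 has the unit clause $h_{\rm in}$.
\end{enumerate}

Each $\Phi_L$ has length $O(b)$. In the formula of its consumer, a bit $h$ occurs exactly once and a bit $f$ exactly twice.

We now turn the modules into a digraph $\D$. An integer $H$ is fixed below.

\paragraph{Ties, pins and locks.}
To \emph{tie} $w$ to $z$, add a new sink $x$ and arcs $wx$ and $zx$; the latter is the \emph{release arc} of $w$. To \emph{pin} $w$, add a new sink $x$ and the single release arc $wx$. Once $w$ is reached, $w$ or $x$ is busy until the release arc is cleared. We say that $w$ \emph{counts} during this period. No node will have two release arcs of its own, so counting nodes contribute separately to the load.

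A \emph{lock} of size $\ell$ with \emph{key} $z$ is a directed path $w_1\dots w_\ell$, together with a directed \emph{key path} $zz_1\dots z_\ell$ through new nodes. Each $w_i$ is tied to $z_i$. While $w_\ell$ is reached and $z$ is not, all $\ell$ nodes $w_i$ count. Once the key is reached, the lock can be cleared by advancing along both paths together, with at most three additional busy nodes.

\paragraph{Tokens and switches.}
Every link has an \emph{output section} in its producer and a \emph{rail} in its consumer. Some nodes of the output section are called \emph{held}. The rail is a directed path of pinned nodes, one for each held node and in the same order. Each held node is tied to its rail node.

A \emph{token} is a directed path of $\gamma$ nodes, all pinned or all held. It represents one occurrence of a bit in some $\Phi_L$, together with a value of that bit. It is \emph{true} or \emph{false} according to the resulting value of the literal.

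The \emph{switch} of a bit has five held nodes, called \emph{anchors}, joined as follows:
\[
a_1\;\underset{\text{lock}}{\overset{\text{option }0}{\rightrightarrows}}\;a_2\longrightarrow a_3\;\underset{\text{barrier}}{\overset{\text{option }1}{\rightrightarrows}}\;a_4\longrightarrow a_5 .
\]
The lock has size $3H$ and key $a_5$. A \emph{barrier} is a single arc with a special threshold. Option $\varepsilon$ is a directed path through one token of value $\varepsilon$ for each occurrence of the bit. These tokens are pinned for occurrences in the producer's formula and held for those in the consumer's. As an exception, \emph{both options of $y_0$ use the value $0$}.

\paragraph{Output sections.}
For a clause link, the output section is the switch of $h$ followed by a node $\tau$.

For a register link with label $\sigma$, it is the switch of $f$, then one more anchor $u$, and then two branches from $u$ to a node $\tau'$.
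\begin{enumerate}
\item The \emph{switch branch} passes through the switches of $y_0,\dots,y_b$ and then a node $\tau$.
\item The \emph{parking branch} is a directed path. It has one pinned token for each occurrence of $y_0,\dots,y_b$ in the producer's formula, with the values $(1,\sigma)$. It also has $5(b+1)+\gamma\nu$ pinned nodes called \emph{fillers}, where $\nu$ is the number of occurrences of these bits in the consumer's formula.
\end{enumerate}
Thus there are as many fillers as there are held nodes on a route through the switch branch that takes one option per switch.

\paragraph{A module.}
The \emph{spine} of module $L$ is
\[
s_L\to B_0\to B_1\to q_L\xrightarrow{\ \text{entry}\ }\text{sections}\to e_L\xrightarrow{\ \text{exit}\ }e'_L .
\]
Here $B_0$ and $B_1$ are locks of size $H$ with keys $e'_L$ and $e_L$, respectively. The entry arc is a barrier. The sections, joined in series, are the output sections of the outgoing links and the rails of the incoming links. They follow the cyclic order of the links around $L$, with the main input last. This order is clockwise in one class of the bipartition and counterclockwise in the other. The inputs are attached as follows.

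\begin{enumerate}
\item An arc leads from the node $\tau$ of the main input to $s_L$.
\item If the main input is a register link with label $\sigma$, a directed path called the \emph{ramp} also leads from its node $\tau'$ to $s_L$. The ramp begins with a lock of size $3H$ with key $q_L$. It continues with one pinned token for each occurrence of the link's bits $y_0,\dots,y_b$ in $\Phi_L$, with the values $(1,\sigma)$, and with $5(b+1)$ fillers.
\item If $L$ has a second input, its rail is followed on the spine by a lock of size $3H$ and then a barrier. The key of this lock is the node $\tau$ of that input.
\end{enumerate}
The root of $\D$ is the node $s_L$ of gate $(0,1)$.

\paragraph{Thresholds.}
Let $n^*=O(\gamma b)$ be the largest number of nodes of a module, including its ramp and sinks, that lie outside locks. Put
\[
c=2\gamma+7,\qquad \Lambda=3n^*+bc+10,\qquad H=\Lambda+\gamma,
\]
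\begin{equation}\label{beta}
\beta_L=H+(b-1)c+\delta_L(\gamma+5)+R_L+A_L+\gamma\nu_L .
\end{equation}
Here $\delta_L$ is $1$ for a copier and $0$ for a gate. The number $R_L$ counts the rail nodes of $L$, and $A_L$ counts the anchors of all links at $L$. The number $\nu_L$ counts the occurrences of the bits of outgoing links of $L$ in their consumers' formulas.

Number the clauses of $\Phi_L$, and let $n_j$ be the total length of its clauses $j,j+1,\dots$. The thresholds are:
\begin{center}
\begin{tabular}{ll}
release arcs of anchors, rail nodes and fillers & $\Lambda$\\
release arcs of a true token of clause $j$ of $\Phi_L$ & $\beta_L+\gamma n_j$\\
release arcs of a false token of clause $j$ of $\Phi_L$ & $\beta_L+\gamma(n_j-1)$\\
the exit arc of $L$ & $\beta_L$\\
barriers & $2H+\Lambda$\\
all other arcs & $\Theta=6H$
\end{tabular}
\end{center}
The sum $R_L+A_L+\gamma\nu_L+\gamma n_1$ counts distinct nodes of $L$ and of its at most two producers. Hence all token and exit thresholds lie in $[H,H+\Lambda]$.

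\begin{lemma}\label{planar}
The digraph $\D$ is planar, its total degrees are at most $4$, and its root has degree $1$.
\end{lemma}

\begin{proof}
The degrees can be read from the construction. Only anchors, rail nodes and the nodes $\tau'$ have degree $4$.

Draw each spine around a small circle, in the chosen direction. Options and switch branches lie on the circle, so all held nodes face outward. The lock, key path and barrier of each switch lie just inside, and parking branches lie further inside. The key paths of $B_0$ and $B_1$ also lie inside. They cross nothing, since $e_L$ is next to $s_L$ on the circle. Pins are leaves.

The two ends of a link have opposite orientations. Its output section and its rail therefore run side by side in the same direction, and the ties between them do not cross. Beyond the last tie comes the arc from $\tau$, followed by the ramp if there is one. For a main input these lead to $s_L$, which comes next on the consumer's circle. The key path of the ramp's lock is drawn on the side of the ramp facing $q_L$. For a second input, the arc from $\tau$ starts the key path of the lock following the rail, and we draw this key path outside the circle.
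\end{proof}

\subsection{Correctness of the encoding}

\begin{lemma}\label{yes}
If $\varphi$ is satisfiable, then $\D$ has a play with slack $10$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment. Between columns $j$ and $j+1$, let the slots hold the values of the variables of $X_j$. Unused slots, and all slots when $j=0$, hold $0$. On each path of register links between consecutive gates, choose a \emph{parking link} whose label equals the content of the register. Set $f=y_0=1$ on parking links and $f=y_0=0$ elsewhere. Set $h=0$ on the clause links within column $j$, $1\le j\le m$, that precede the first gate with a true literal of $C_j$. Set $h=1$ on all others. Every $\Phi_L$ is satisfied.

Process the gates in the order of the clause links. Just before a gate, process the copiers between the preceding parking link and that gate. Just after it, process the copiers up to the next parking link. Call a link \emph{pending} if its producer has been processed and its consumer has not. While $L$ is processed, every other register has at most one pending link, and this is a parking link.

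A module $L$ is processed in five steps.
\begin{enumerate}
\item Reach $s_L$ by the ramp if the main input is a parking link, and otherwise from $\tau$ (unless $s_L$ is the root). Continue to $q_L$. If the ramp was used, clear its lock.
\item Walk to $e_L$. Take the parking branch of a parking link and the switch branch of any other register link. In a switch of value $0$, take option $0$ and the barrier. In a switch of value $1$, take the lock and option $1$, and clear the lock on reaching $a_5$. Clear the lock of a second input before passing its barrier.
\item Clear $B_1$. Release the traversed tokens of $\Phi_L$, clause by clause, beginning each clause with a true token. For a held node, clear its release arc and then the other arc of its tie.
\item Clear the exit arc and then $B_0$.
\item Clear everything that remains of $L$ and of the output sections of its inputs, except for the output sections of $L$ itself. In those, only release the fillers already reached.
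\end{enumerate}

On a pending link, only reached held nodes and $\tau,\tau'$ can be busy. On a parking link the busy nodes are the five anchors and two held tokens of $f$, together with $u$ and $\tau'$. That is exactly $c$ nodes. On a clause link there are $\gamma+5$ held nodes and $\tau$. In particular, at most $\Lambda-10$ nodes outside locks are ever busy.

In steps 1 and 2, the only locks carrying load are $B_0$, $B_1$ and at most one lock of size $3H$. So the load is at most $\Theta$. At every barrier the third lock is unused or already cleared, and the load is at most $2H+\Lambda$.

After $B_1$ is cleared, there is one traversed token for each literal of $\Phi_L$. All other busy nodes are accounted for in (\ref{beta}), with fillers replacing the corresponding nodes of an unused switch branch, apart from at most nine nodes $s_L,q_L,e_L,\tau,\tau'$. When clause $j$ is begun, the load is therefore at most $\beta_L+\gamma n_j+9$. This permits the release of a true token, after which the load is at most $\beta_L+\gamma(n_j-1)+9$. The other tokens of the clause can now be released. At the exit arc the load is at most $\beta_L+9$.

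In step 5, every remaining lock can be postponed until its key is reached. Indeed $q_L$ is already reached, and a switch can be crossed by its two options. So the load stays at most $\Lambda$, the smallest threshold.
\end{proof}

\begin{lemma}\label{no}
If $\D$ has a play with slack $\gamma-1$, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Since $H=\Lambda+\gamma$, the following holds for $i=0,1,2$:
\begin{equation}\label{block}
\text{no arc of threshold}\le iH+\Lambda\text{ is cleared at load}\ge(i+1)H .
\end{equation}
Note also that ties and key paths lead only to sinks, so they give no access to a spine or a ramp.

\smallskip\noindent\textbf{I.} \emph{Modules are processed one at a time.} Call $L$ \emph{open} from the clearing of its entry arc until the clearing of its exit arc. While $L$ is open, its lock $B_0$ contributes $H$ to the load. Just before $L$ opens, its locks $B_0$ and $B_1$ contribute $2H$. By (\ref{block}), two modules are never open together.

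The producer of a link opens before its consumer closes. For a main input, this holds because $s_L$ is reached only through $\tau$ or $\tau'$. For a second input, it holds because, by (\ref{block}), the barrier after its lock cannot be cleared before the key $\tau$ is reached. Hence every producer closes before its consumer opens.

\smallskip\noindent\textbf{II.} \emph{The play gives values to the bits.} When the node $a_4$ of a switch is first reached, all nodes of at least one option have been reached. This is clear if $a_4$ is reached by option $1$. Suppose it is reached by the barrier. The key $a_5$ is not yet reached, so by (\ref{block}) the last node of the lock is not reached either. Then $a_2$ was reached by option $0$. Fix one such option in every switch; it gives the bit a value.

The two ends of a register link may a priori \emph{read} $y_0,\dots,y_b$ differently. The producer reads the switch values if $\tau'$ is first reached through the switch branch, and otherwise reads $(1,\sigma)$. The consumer $L$ reads the switch values if $s_L$ is first reached from $\tau$, and otherwise reads $(1,\sigma)$. Bits $f$ and $h$ are always read from their switches. These choices \emph{select} one token for each literal of $\Phi_L$, on a fixed option, a parking branch or the ramp. All selected tokens are reached before $e_L$.

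\smallskip\noindent\textbf{III.} \emph{The formulas hold.} Call a module \emph{inner} if it is a gate in one of the columns $1,\dots,m$, or a copier between two of these columns. Let $L$ be inner.

Consider a release arc whose tail lies after the entry arc of $L$ on its spine, or after the lock on its ramp. Whenever this tail is reached and $e_L$ is not, the load is at least $2H$. It comes from $B_0$ and $B_1$ if $q_L$ is reached, and from the ramp's lock otherwise. After that, the load is at least $H$ until $L$ closes. By (\ref{block}), no release arc of a selected token of $\Phi_L$ is cleared before $e_L$ is reached. Likewise, the rail nodes and fillers of $L$ and the anchors of its inputs are not released before $L$ closes.

Call a selected token of $\Phi_L$ \emph{intact} while none of its release arcs is cleared. We claim that, from the moment $e_L$ is reached until $L$ closes,
\begin{equation}\label{load}
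\text{load}\ \ge\ \beta_L+\gamma\cdot(\text{number of intact selected tokens}).
\end{equation}
The intact tokens give the last term. The terms of $\beta_L$ come from the following disjoint sources.
\begin{enumerate}
\item The lock $B_0$ gives $H$.
\item By part I, all gates of column $0$ have closed and none of column $m+1$ has opened. So every other register has a link whose producer has closed and whose consumer has not opened. Its rail is not reached. Hence the anchors of $f$, two held tokens of $f$, and $u$ all count. Also, the path from $\tau'$ along the ramp and through the consumer's entry arc has a first uncleared arc, and its tail is busy. This gives $c$ for each of $b-1$ registers.
\item If $L$ is a copier, some clause link gives $\gamma+5$ in the same way.
\item The rails of $L$, the anchors of its links, and the held tokens on the fixed options of its outputs give $R_L+A_L+\gamma\nu_L$. The held nodes of its outputs count because their consumers have not opened. Where $L$ reads $(1,\sigma)$, the fillers of the ramp or parking branch replace exactly as many nodes of the switch branch.
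\end{enumerate}

Now suppose all selected tokens of clause $j$ of $\Phi_L$ are false. By (\ref{load}), no selected token is intact when the exit arc is cleared. Consider the first release arc to be cleared among the $n_j$ selected tokens of clauses $j,j+1,\dots$. Its threshold is at most $\beta_L+\gamma(n_j-1)$, whereas the load is at least $\beta_L+\gamma n_j$. This exceeds the slack. So the values read by $L$ satisfy $\Phi_L$.

\smallskip\noindent\textbf{IV.} \emph{The values are consistent.} Consider a register link between inner modules. Both read the same $f$, and hence the same $y_0$ by F1. But $y_0$ is $0$ when read from its switch and $1$ otherwise. So either both read the switches or both read $(1,\sigma)$.

The bags $X_j$ containing a given variable are consecutive. By F2, the variable has the same value at the gate outputs in all these columns. This defines an assignment of $\varphi$. In column $j$, the last gate has $h_{\rm out}=1$. By F3, the first gate of that column with $h_{\rm out}=1$ reads a true literal of $C_j$. Thus $\varphi$ is satisfied.
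\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{lower}
Assume pw-ETH (for which $\mathrm{FPT}\ne\mathrm W[1]$ suffices), and fix an integer $g\ge0$. No algorithm with running time $2^{o(k^2)}N^{O(1)}$ can, given an $N$-node grid graph $\G$ and an integer $k$, distinguish
\[
\simc(\G)\le k\qquad\text{from}\qquad\simc(\G)>k+g .
\]
The same holds with $\cpw$ in place of $\simc$.
\end{theorem}

\begin{proof}
Let $\gamma=g+18$ and build $\D$ from $\varphi$. By Lemma \ref{planar} we can apply Lemma \ref{sim}, obtaining $\G$ and $K$. Put $k=K+15$.

If $\varphi$ is satisfiable, Lemmas \ref{yes} and \ref{sim} give $\cpw(\G)\le K+14$. By Lemma \ref{cost}, both parameters are at most $k$. If $\varphi$ is unsatisfiable, Lemmas \ref{no} and \ref{sim} give $\cpw(\G)>K+\gamma-3=k+g$, so both parameters exceed $k+g$.

For fixed $g$, the number $k$ is of order $b$, and hence of order $\sqrt p$. There are $O(mb2^b)$ modules, each of size $O(b)$. So $\G$ is built in time $2^{O(\sqrt p)}|\varphi|^{O(1)}$. The supposed algorithm would then decide $\varphi$ in time $2^{o(p)}|\varphi|^{O(1)}$.
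\end{proof}

\begin{remark}
The reduction also limits every algorithm that, like GSST, repeats a polynomial-time random trial. Suppose one trial finds a minimal search of a grid graph with probability at least $2^{-o(k^2)}N^{-O(1)}$, where $k=\simc(\G)$. Repeating it and checking the searches found gives a randomized algorithm for 3-SAT with running time $2^{o(p)}|\varphi|^{O(1)}$. This would refute the randomized form of pw-ETH.
\end{remark}

\section{Conclusion}\label{concl}

We have made the completeness theorem of \cite{KHG} quantitative in two ways.
\begin{enumerate}
\item In terms of the number of nodes, a minimal IMC node search can be found with certainty in subexponential time. This result is asymptotic and rests on Theorem \ref{tan}. We do not propose it as a practical replacement for GSST.
\item In terms of the number of searchers, the time $2^{O(k^2)}N^{O(1)}$ is optimal under pw-ETH, up to the constant in the exponent, even on grid graphs.
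\end{enumerate}

Several questions remain.
\begin{enumerate}
\item \textbf{Theory.} Our grid graphs have many holes. Is the exponent $k^2$ necessary on grid graphs without holes?
\item \textbf{Computation.} Can the parent lists of Lemma \ref{lists} guide the choice of spanning trees in practice?
\item \textbf{Extensions.} How does the best running time decrease when the tolerated surplus $g$ grows with $k$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BFFS} L. Barri\`ere, P. Flocchini, P. Fraigniaud and N. Santoro. Capture of an intruder by mobile agents. \emph{Proc. SPAA}, 2002.
\bibitem{BK} H. L. Bodlaender and T. Kloks. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. \emph{J. Algorithms} 21 (1996), 358--402.
\bibitem{Der} D. Dereniowski. Connected searching of weighted trees. \emph{Theoret. Comput. Sci.} 412 (2011).
\bibitem{DOR} D. Dereniowski, D. Osula and P. Rz\k{a}\.zewski. Finding small-width connected path decompositions in polynomial time. \emph{Theoret. Comput. Sci.} 794 (2019), 85--100.
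\bibitem{KPT} M. M. Kant\'e, C. Paul and D. M. Thilikos. A linear fixed parameter tractable algorithm for connected pathwidth. \emph{Proc. ESA}, 2020; arXiv:2004.11937.
\bibitem{KHG} Ath. Kehagias, G. Hollinger and A. Gelastopoulos. Searching the nodes of a graph: theory and algorithms. arXiv:0905.3359.
\bibitem{KP} L. M. Kirousis and C. H. Papadimitriou. Searching and pebbling. \emph{Theoret. Comput. Sci.} 47 (1986), 205--218.
\bibitem{LV} M. Lampis and M. Vasilakis. The Primal Pathwidth ETH. arXiv:2612.30809.
\bibitem{LMS} D. Lokshtanov, D. Marx and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. \emph{ACM Trans. Algorithms} 14 (2018).
\bibitem{TT} R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. \emph{IEEE Trans. Circuits and Systems} 36 (1989), 1230--1234.
\bibitem{Tan} J. Tan. Subexponential algorithms for vertex-ordering problems. arXiv:2612.48266.
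\end{thebibliography}

\end{document}
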